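\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Indirect stabilization of all pure states with a single coupling:\\
optimal decay of the error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $N$-level system with traceless Hamiltonian $h_S$, coupled to an ancilla
qubit whose noise operators are simultaneously triangular and not all normal. The coupling
is chosen once. A pure target is then selected by a time-dependent control, of unrestricted
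amplitude, acting on the ancilla alone. We study the smallest infidelity that can be
guaranteed from time $T$ on, for all targets and initial states. For pure amplitude damping
its order is $T^{-3}$ if $h_S\neq0$ and $T^{-5}$ if $h_S=0$. For two independent traceless
noise operators, as in damping with dephasing, the orders are $T^{-1}$ and $T^{-3}$. The
lower bounds hold for every coupling, and an explicit coupling attains them. For a single
diagonalizable noise operator and $h_S=0$, the optimal decay is exponential instead.
\end{abstract}

\section{Introduction}

A noisy ancilla can remove entropy from a system to which one has no direct access.
Chittaro \cite{C26,Ch} studies this mechanism when both the noise and the control act on
one ancilla qubit. Given a pure target, the problem there is to design a coupling and a
constant control that make the target attractive. The paper \cite{Ch} gives necessary
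conditions in every dimension $N$. For $N=2$ it gives stabilizing couplings for three kinds
of noise: the ladder operator $\sigma_+$, one generic operator, and several triangular
operators. The convergence is then exponential, since the equation is linear and autonomous.

These couplings depend on the target. In a device the coupling is often fixed, while the
control on the ancilla is easily changed. We therefore ask how much of the result survives
when \emph{one coupling must serve all targets}, and in exchange the control may be any
function of time. For every $N\geq2$, we prove that the best error that can be guaranteed
for all targets, at all times $t\geq T$, has the following order.

\begin{center}
\begin{tabular}{l|cc}
noise on the ancilla (triangular, not all normal) & $h_S\neq0$ & $h_S=0$\\ \hline
ladder operator $\sigma_+$ & $T^{-3}$ & $T^{-5}$\\
two independent traceless operators & $T^{-1}$ & $T^{-3}$\\
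one diagonalizable operator & $O(T^{-1})$, exact order open & $e^{-\Theta(T)}$
\end{tabular}
\end{center}

Here $h_S$ is the traceless Hamiltonian of the system. Thus one coupling suffices to reach
and hold every pure state with any accuracy. In the first two rows, however, no coupling
does so exponentially fast. The three kinds of noise, which lead to the same conclusion in
\cite{Ch}, now give different laws. Our constructions use controls of unbounded amplitude,
and the constants depend on $N$ and on the coupling. The lower bounds cover all controls,
bounded or not.

Control through a small interface goes back at least to \cite{LLS,BG}. The scheme closest
to our construction is that of Layden, Mart\'in-Mart\'inez and Kempf \cite{LMK}. They reset
an actuator frequently to a chosen state, so that the system feels the corresponding
conditional Hamiltonian, and the error vanishes as the reset frequency grows. We have no
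resets, and the noise rate is fixed. We pin the ancilla by a strong field \cite{FP}, and
the error comes from the flips that the noise still causes. The advantage of making the
system insensitive to such flips is familiar from fault-tolerant gates \cite{Ma}. The
stabilization of arbitrary qubit states in \cite{Lu} relies on a modulated coupling, and
the optimal cooling of \cite{Mal} on control of the whole system. General bounds for
controlled open systems can be found in \cite{KY,LAMA}. We know of no earlier result giving
the exponents above, even for two qubits with an exchange coupling, a model whose controls
have been optimized numerically \cite{Far,Rod}.

The lower bounds are the main contribution. Their difficulty is that the noise which
creates errors can also remove them, so that errors need not accumulate. We follow an
almost invariant subspace backwards from the final time, using only quantities whose
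derivatives do not contain the control.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:lazy} develops the
estimates, and Section~\ref{sec:lower} derives the lower bounds from them.
Section~\ref{sec:upper} contains the constructions. Section~\ref{sec:example} treats the
population inversion of a qubit.

\section{Statement of the problem}\label{sec:problem}

The ancilla $\bf A$ and the system $\bf S$ have a joint density matrix $\rho$ on
$\C^2\otimes\C^N$, $N\geq2$. It obeys the GKSL equation
\begin{equation}\label{eq:gksl}
\dot\rho=-i[H(t),\rho]+\D(\rho),\qquad
\D(\rho)=\sum_k L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\},\qquad
L_k=\ell_k\otimes I .
\end{equation}
Let $\ket0,\ket1$ be the canonical basis of $\C^2$, and set
$\sigma_+=\kb01=\sigma_-^\dagger$, $\sigma_3=\kb00-\kb11$. We make two standing assumptions.
\begin{itemize}
\item[(H)] $H(t)=h_A(t)\otimes I+H_0$, where $H_0=I\otimes h_S+H_I$ is constant,
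$\tr h_S=0$ and $\tr_AH_I=\tr_SH_I=0$. The \emph{control} $h_A$ is any locally integrable
Hermitian matrix function.
\item[(D)] $\ell_k=\kb{w_k}{1}$ with $w_k\in\C^2$, and
$\gamma:=\sum_k|\langle0|w_k\rangle|^2>0$.
\end{itemize}
Assumption (D) is the setting of \cite{Ch}, where the $\ell_k$ are upper triangular and not
all normal. We have subtracted a multiple of the identity from each $\ell_k$, which only
shifts the control by a constant. There are three cases:
\begin{itemize}
\item[(D$_1$)] the $w_k$ span $\C^2$ (for instance, damping with dephasing);
\item[(D$_2$)] the $w_k$ span $\C\ket0$ (the ladder operator);
\item[(D$_*$)] the $w_k$ span another line (one diagonalizable operator).
\end{itemize}
Every \emph{coupling} can be written as
$H_I=\sigma_3\otimes K+\sigma_-\otimes B+\sigma_+\otimes B^\dagger$, with $K=K^\dagger$ and
$B$ traceless. In block form,
\[
H_0=\begin{pmatrix}H_+&B^\dagger\\ B&H_-\end{pmatrix},\qquad H_\pm=h_S\pm K .
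\]
For a unit vector $\psi\in\C^N$, the \emph{target}, we define
\[
e_\psi(t)=1-\langle\psi,\tr_A\rho(t)\,\psi\rangle,\qquad
E_\psi(T)=\inf_{h_A}\ \sup_{\rho(0)}\ \sup_{t\geq T}\ e_\psi(t).
\]

\noindent\textbf{(U)} \emph{Given $h_S$ and the $\ell_k$, how fast can
$\sup_\psi E_\psi(T)$ decay as $T\to\infty$, if $H_I$ is chosen independently of $\psi$
and $T$?}

\subsection{Notations}

Scalar products are antilinear in the first entry, and $\|\cdot\|$ is the Frobenius norm.
For a unit vector $\psi$ we set $\Delta_\psi(Z)=|Z\psi-\langle\psi,Z\psi\rangle\psi|$. This
vanishes exactly when $\psi$ is an eigenvector of $Z$. We write
$M_0\oplus M_1=\kb00\otimes M_0+\kb11\otimes M_1$. The adjoint of $\D$ satisfies
\begin{equation}\label{eq:Ddiag}
\D^\dagger(M_0\oplus M_1)=0\oplus\gamma(M_0-M_1).
\end{equation}
Passing to the \emph{frame} of a unitary $U(t)$ replaces $\rho$, $L_k$, $H$ by
$U^\dagger\rho U$, $U^\dagger L_kU$, $U^\dagger HU-iU^\dagger\dot U$.

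The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on
$N,h_S,\ell_k,H_I,\psi$. They \emph{never depend on the control, on $t$ or on $T$}.
Differential relations hold almost everywhere. Finally, we set
\[
q(t)=1-\lambda_{\max}(\rho(t)).
\]
The generator is bounded in the frame of the propagator of $h_A$, so $\dot q=O(1)$.

\section{Almost lazy subspaces}\label{sec:lazy}

A subspace is called \emph{lazy} if it is invariant under all the $L_k$ \cite{BN}. In
\cite{Ch}, lazy subspaces serve to find the equilibria. A state with small $e_\psi$ is
concentrated near the plane $\C^2\otimes\psi$, and possibly near a line in it. We need
estimates for moving lines and planes that are only approximately lazy. Throughout this
section we assume (D$_m$), with $m=1$ or $m=2$.

\subsection{Lines}

Suppose that $q\leq1/4$. Let $\Psi$ be a unit leading eigenvector of $\rho$, and set
\[
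\Pi=\kb\Psi\Psi,\qquad \Pi^\perp=I-\Pi,\qquad \rho^\perp=\rho-(1-q)\Pi,\qquad
a=|(\langle1|\otimes I)\Psi| .
\]

\begin{lem}\label{lem:line}
On an interval where $q\leq1/4$, and for a suitable phase of $\Psi$,
\[
\dot\Psi=-iH\Psi+O(a+q),\qquad \sum_k|\Pi^\perp L_k\Psi|^2\geq c\,a^{2m},\qquad
\dot q\geq c\,a^{2m}-Cq .
\]
\end{lem}

\begin{proof}
We have $L_k\Psi=O(a)$, hence $\D(\rho)=O(a+q)$. The first relation then follows from the
perturbation formula $\Pi^\perp\dot\Psi=(1-q-\rho^\perp)^{-1}\Pi^\perp\dot\rho\,\Psi$.

Write $\Psi=\ket0\otimes\Psi_0+\ket1\otimes\Psi_1$. Then
\[
\Delta_\Psi(\sigma_+\otimes I)^2=a^2-|\langle\Psi_0,\Psi_1\rangle|^2\geq a^4,\qquad
\Delta_\Psi(\kb11\otimes I)^2=a^2-a^4 .
\]
The span of the $\ell_k$ contains $\sigma_+$, and also $\kb11$ if $m=1$. This gives the
second relation. The third follows from
$\dot q=-\langle\Psi,\D(\rho)\Psi\rangle=(1-q)\sum_k|\Pi^\perp L_k\Psi|^2+O(q)$.
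\end{proof}

The term $-Cq$ still allows exponential purification. The next result rules this out away
from the eigenvectors of $B$ and $K$.

\begin{proposition}\label{prop:line}
Let $\psi_s=e^{-isH_+}\psi$. Assume that $\inf_s\Delta_{\psi_s}(B)>0$ and
$\inf_s\Delta_{\psi_s}(K)>0$. Then there is $\delta>0$ with the following property. For
every control, every $T\geq1$ and every $t_*\in[0,T]$, the solution with $\rho(0)=I/2N$
cannot satisfy both
\[
e_\psi(t_*)\leq\delta\qquad\text{and}\qquad q(t_*)\leq\delta\,T^{1-2m}.
\]
\end{proposition}

\begin{proof}
Suppose that both hold, with $\delta$ small. Write the Schmidt decomposition as
\[
\Psi=(U\otimes I)(\ket0\otimes\varphi+\ket1\otimes\chi),\qquad
U\text{ unitary},\quad \varphi\perp\chi,\quad |\chi|\leq|\varphi| .
\]
Fix $\eta>0$ such that $\Delta(B)$ and $\Delta(K)$ are bounded away from zero on the unit
vectors within angle $\eta$ of some $\psi_s$. Let $[t_0,t_*]\subset[0,t_*]$ be the largest
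interval on which
\begin{equation}\label{eq:boot}
q\leq\tfrac14,\qquad|\chi|\leq\tfrac12,\qquad
\angle(\C\varphi(t),\C\psi_{t-t_*})\leq\eta,\qquad\int_t^{t_*}(a+q)\leq1 .
\end{equation}
At $t_*$, both $|\chi|$ and the angle are $O(\sqrt\delta)$. We work on this interval.

\emph{Step 1: the frame of the ancilla.}
The eigenvalues of $\tr_S\Pi$ are separated, so $U$ can be taken absolutely continuous.
Choose the phases of its columns so that
$U^\dagger h_AU-iU^\dagger\dot U=\mu\sigma_-+\bar\mu\sigma_+$ for some $\mu(t)\in\C$. From
$a^2=|U_{10}|^2|\varphi|^2+|U_{11}|^2|\chi|^2$ we get $|\chi|\leq a$ and $U=R+O(a)$, with
$R$ diagonal and unitary. In the frame $U\otimes I$ the Hamiltonian is therefore
\[
H'=\begin{pmatrix}H_+&\bar fB^\dagger+\bar\mu\\ fB+\mu&H_-\end{pmatrix}+O(a),
\qquad|f(t)|=1 .
\]
By Lemma~\ref{lem:line},
\[
\dot\varphi=-iH_+\varphi-i\bar\mu\chi+O(a+q),\qquad\dot\chi=-i(fB+\mu)\varphi+O(a+q).
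\]
Differentiating $\langle\varphi,\chi\rangle=0$ gives
$\mu(|\varphi|^2-|\chi|^2)=-f\langle\varphi,B\varphi\rangle+O(a+q)$. In particular $\mu$ is
bounded, whatever the control. Set $B'=B-\langle\varphi,B\varphi\rangle/|\varphi|^2$ and
$b=B'\varphi$, so that $|b|\geq c$. Then $fB+\mu=fB'+O(a+q)$, and
\begin{equation}\label{eq:phichi}
\dot\varphi=-iH_+\varphi+O(a+q),\qquad\dot\chi=-ifb+O(a+q).
\end{equation}

\emph{Step 2: removing the off-diagonal blocks.}
We use a transformation of Schrieffer--Wolff type, read off from the state. The scalar
$z=\langle b,\chi\rangle/|b|^2$ satisfies $z=O(a)$ and $\dot z=-if+O(a+q)$. Hence
$G=z\,\sigma_-\otimes B'-\bar z\,\sigma_+\otimes B'^\dagger$ satisfies
\[
G=O(a),\qquad i\dot G=f\sigma_-\otimes B'+\bar f\sigma_+\otimes B'^\dagger+O(a+q).
\]
We pass further to the frame $e^G$, and keep the original symbols for the transformed
objects. In this frame
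\begin{equation}\label{eq:normal}
H=H_+\oplus H_-+O(a+q),\qquad L_k=R^\dagger\ell_kR\otimes I+O(a).
\end{equation}
Let $Q_\varphi$ be the projector onto $\varphi^\perp$, and $\Pi_0=(I-Q_\varphi)\oplus0$.
Then $\Pi=\Pi_0+O(a)$. By Lemma~\ref{lem:line}, \eqref{eq:phichi} and \eqref{eq:normal}, we
also have $\dot\Pi=\dot\Pi_0+O(a+q)$.

\emph{Step 3: an almost conserved observable.} Define
\[
\Lambda(Z)=\int_0^\infty\gamma e^{-\gamma s}\,
e^{isH_-}e^{-isH_+}Ze^{isH_+}e^{-isH_-}\,ds .
\]
Integration by parts gives
\begin{equation}\label{eq:Lambda}
i[H_-,\Lambda(Z)]-\Lambda(i[H_+,Z])+\gamma(Z-\Lambda(Z))=0 .
\end{equation}
A nonzero $x$ in the kernel of $\Lambda(Q_\varphi)$ would satisfy
$Q_\varphi e^{isH_+}e^{-isH_-}x=0$ for all $s\geq0$. The value and the derivative at $s=0$
would give $x\in\C\varphi$ and $Q_\varphi K\varphi=0$, which is excluded. By compactness,
$cI\leq\Lambda(Q_\varphi)\leq I$. Set
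\[
M=\Pi^\perp\big(I\oplus\Lambda(Q_\varphi)\big)\Pi^\perp,\qquad W=\tr(M\rho).
\]
Then $c\Pi^\perp\leq M\leq\Pi^\perp$, and so $cq\leq W\leq q$.

Up to $O(a+q)$, the matrices $M$ and $\dot M$ coincide with
$Q_\varphi\oplus\Lambda(Q_\varphi)$ and its derivative. Formula \eqref{eq:Ddiag} is
unchanged when $\ell_k$ is replaced by $R^\dagger\ell_kR$. Therefore
\eqref{eq:phichi}--\eqref{eq:Lambda} yield
\[
M':=\dot M+i[H,M]+\D^\dagger M=O(a+q).
\]
On the other hand, $M\Psi=0$ identically. By Lemma~\ref{lem:line},
$\langle\Psi,M'\Psi\rangle=\sum_k\langle L_k\Psi,ML_k\Psi\rangle\geq ca^{2m}$. Thus
\[
\dot W=(1-q)\langle\Psi,M'\Psi\rangle+\tr(M'\rho^\perp)\geq ca^{2m}-C(a+q)W .
\]

\emph{Step 4: conclusion.}
Gronwall's lemma and \eqref{eq:boot} give $q(t)+\int_t^{t_*}a^{2m}\leq C\delta T^{1-2m}$.
By H\"older's inequality, $\int_{t_0}^{t_*}(a+q)\leq C\delta^{1/2m}$. By \eqref{eq:phichi}
and $|\chi|\leq a$, both $|\chi|^2$ and the angle in \eqref{eq:boot} are then
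$O(\delta^{1/2m})$. For small $\delta$ all inequalities in \eqref{eq:boot} are strict, so
$t_0=0$. This contradicts $q(0)\geq3/4$.
\end{proof}

\subsection{Planes}\label{sec:planes}

Here we assume $h_S=0$ and $\Delta_\psi(B)>0$. We fix a solution and a time $T$, and set
$\eps=e_\psi(T)$. The constants of this subsection depend on $\psi$ only through a lower
bound for $\Delta_\psi(B)$.

Let $Q$ be the projector onto $\psi^\perp$, and split the Hilbert space as
$(\C^2\otimes\psi)\oplus(\C^2\otimes\psi^\perp)$. A map from the first summand to the
second is a $2\times2$ matrix with entries in $\psi^\perp$. For a unitary $V$ on $\C^N$,
write
\[
(I\otimes V)^\dagger H_I(I\otimes V)=\begin{pmatrix}A_1&F^\dagger\\F&A_2\end{pmatrix},
\qquad F=\begin{pmatrix}b_3&b_-\\b_+&-b_3\end{pmatrix},
\]
where $b_+=QV^\dagger BV\psi$, $b_-=QV^\dagger B^\dagger V\psi$ and $b_3=QV^\dagger KV\psi$.

We describe a moving plane as the kernel of $X=(Y\ \ I)$ in the frame $I\otimes V$. Here
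$Y=(Y_{ij})_{i,j=0,1}$ has entries in $\psi^\perp$. The pair $(V,Y)$ solves, backwards from
$V(T)=I$ and $Y(T)=0$, the system
\begin{equation}\label{eq:ric}
\dot V=-iV(\kb g\psi+\kb\psi g),\qquad
\dot Y=-i[h_A,Y]+iF_g+Z-iYF_g^\dagger Y,
\end{equation}
where
\[
F_g=F-I_2\otimes g,\qquad Z=i(YA_1-A_2Y)-\D^\dagger Y .
\]
The vector $g\in\psi^\perp$ is fixed by requiring $Y_{00}+Y_{11}\equiv0$, that is,
$2ig=\tr_A(Z-iYF_g^\dagger Y)$. For small $\|Y\|$, this real-affine equation has a unique
solution. It is smooth in $(V,Y)$ and satisfies $g=O(\|Y\|)$.

Given a small $\eta>0$, we call $[t,T]\subset[0,T]$ \emph{admissible} if the solution
exists on it and
\[
\sup_{[t,T]}\|Y\|\leq\eta,\qquad\int_t^T\|Y\|\leq\eta .
\]
If $t>0$ and both inequalities are strict, a longer interval is admissible. Let $\hat\rho$
be the state in the frame $I\otimes V$. Let $\tau$ be its $2\times2$ block on
$\C^2\otimes\psi$, and $p$ the smaller eigenvalue of $\tau$. The failure of the plane to be
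lazy is measured by
\[
\E=\sum_k\big\|[\ell_k,Y]\,\tau^{1/2}\big\|^2 .
\]
In the next two lemmas $\eta$ is sufficiently small, $\eps\leq\eta^2$, and the constants do
not depend on $\eta$.

\begin{lem}\label{lem:plane}
On an admissible interval $[t,T]$ we have $\|V-I\|\leq C\eta$,
$e_\psi\leq C\eta^2<\frac12$, and
\begin{gather}
\int_t^T\E\leq C\eps,\qquad q\leq4p+C\eps,\qquad1-\tr\tau\leq C\eps+2\|Y\|^2,
\label{eq:budget}\\
|Y_{10}|^{2m}\leq C\|Y\|^{2m-2}\E,\qquad p\,(|Y_{10}|^2+|Y_{00}|^2)\leq C\E .
\label{eq:coerc}
\end{gather}
\end{lem}

\begin{proof}
Let $\hat H$ be the Hamiltonian in the frame $I\otimes V$; its lower left block is $F_g$.
Equation \eqref{eq:ric} says that
\[
\dot X-iX\hat H+\D^\dagger X=-i\big(h_A\otimes I+A_2+YF_g^\dagger\big)X .
\]
We also use Lindblad's identity \cite{Lin}:
\[
\D^\dagger(X^\dagger X)=(\D^\dagger X)^\dagger X+X^\dagger\D^\dagger X
+\sum_k[L_k,X]^\dagger[L_k,X].
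\]
For $W=\tr(X\hat\rho X^\dagger)$ the Hermitian term $h_A\otimes I+A_2$ drops out, and we get
$\dot W=\E+O(\|Y\|)W$. Since $W(T)=\eps$, Gronwall's lemma gives
$W(t)+\int_t^T\E\leq C\eps$.

The triangle inequality gives $\sqrt{1-\tr\tau}\leq\sqrt W+\|Y\|$ and
$\sqrt{e_\psi}\leq\sqrt{1-\tr\tau}+\|V-I\|$. Moreover $\|V-I\|\leq C\int|g|\leq C\eta$.

Let $x,x_\perp$ be orthonormal eigenvectors of $\tau$, with $\tau x_\perp=px_\perp$. The
matrix $X'=\left(\begin{smallmatrix}x_\perp^\dagger&0\\Y&I\end{smallmatrix}\right)$ is
within $1/2$ of a matrix with orthonormal rows. It therefore has $2N-1$ singular values at
least $1/2$, and $q\leq4\tr(X'\hat\rho X'^\dagger)=4(p+W)$. This proves \eqref{eq:budget}.

Next, since $Y_{11}=-Y_{00}$,
\[
[\sigma_+,Y]=\begin{pmatrix}Y_{10}&-2Y_{00}\\0&-Y_{10}\end{pmatrix},\qquad
[\kb11,Y]=\begin{pmatrix}0&-Y_{01}\\Y_{10}&0\end{pmatrix}.
\]
For a fixed $\ell$ in the span of the $\ell_k$, we have $\E\geq cp\|[\ell,Y]\|^2$. We also
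have $\E\geq c|[\ell,Y]x|^2$, because $\tr\tau\geq1/2$. The former bound, with
$\ell=\sigma_+$, is the second part of \eqref{eq:coerc}.

If $m=1$, the second rows of the two commutators, applied to $x$, give
$\E\geq c|Y_{10}|^2$. If $m=2$ and $Y_{10}\neq0$, take the scalar product of
$Y_{10}/|Y_{10}|$ with each entry of $[\sigma_+,Y]$. The resulting matrix has determinant
$-|Y_{10}|^2$ and norm at most $2\|Y\|$. Its smaller singular value is thus at least
$|Y_{10}|^2/(2\|Y\|)$, which gives the first part of \eqref{eq:coerc}.
\end{proof}

Under (D$_2$), the quantity $\E$ does not see $Y_{01}$ at all. This reflects the families
of lazy planes of $\sigma_+\otimes I$ listed in \cite{Ch}. We correct $\|Y\|^2$ by a
quadratic form that cancels the source term of $Y_{01}$ and is still invariant under the
control.

\begin{lem}\label{lem:energy}
There are $\lambda>0$ and a real function $\Gamma(t)$ such that, on admissible intervals,
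$\Gamma$ and $\|Y\|$ have derivatives $O(1)$, and
\begin{gather}
|\Gamma|\leq C|b_-|\,\|Y\|\,(|Y_{10}|+|Y_{00}|),\label{eq:Gamma}\\
\frac{d}{dt}\big(\|Y\|^2+\Gamma\big)\geq\lambda\|Y\|^2-C|Y_{10}|
-C\big(|b_3|+|b_-|\,\|Y\|\big)|Y_{00}| .\label{eq:energy}
\end{gather}
\end{lem}

\begin{proof}
For an orthonormal basis $x,x_\perp$ of $\C^2$ and $y=\kb xx-\kb{x_\perp}{x_\perp}$,
\[
-\tr(y\,\D^\dagger y)=2\sum_k\big(|\langle x_\perp,\ell_kx\rangle|^2
+|\langle x,\ell_kx_\perp\rangle|^2\big).
\]
This is positive, because some $\ell_k$ is not normal. Splitting each scalar component of
$Y$ into Hermitian and anti-Hermitian parts, we get
$-\re\langle Y,\D^\dagger Y\rangle\geq\lambda\|Y\|^2$ for some $\lambda>0$. The terms of
\eqref{eq:ric} containing $h_A$, $A_1$, $A_2$ preserve the norm, and $I_2\otimes g$ is
orthogonal to $Y$. Hence $\frac d{dt}\|Y\|=O(1)$ and
\begin{equation}\label{eq:normY}
\frac d{dt}\|Y\|^2\geq2\lambda\|Y\|^2-2\re\big(i\langle b_-,Y_{01}\rangle\big)
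-C\big(|Y_{10}|+|b_3||Y_{00}|+\|Y\|^3\big).
\end{equation}

For small $\eta$ we have $|b_+|\geq c$. Define a symmetric complex-bilinear form on
$\psi^\perp$ by
\[
\beta(u,u')=\frac{\langle b_+,u\rangle\langle b_-,u'\rangle
+\langle b_-,u\rangle\langle b_+,u'\rangle}{|b_+|^2}
-\frac{\langle b_-,b_+\rangle\langle b_+,u\rangle\langle b_+,u'\rangle}{|b_+|^4}.
\]
It satisfies $\beta(b_+,u)=\langle b_-,u\rangle$, $\beta=O(|b_-|)$ and
$\dot\beta=O(\|Y\|)$. Set
\[
\beta[Y,Y']=\sum_{i,j}\beta(Y_{ij},Y'_{ji}),\qquad
\Gamma=\re\beta[Y,Y]=2\re\big(\beta(Y_{01},Y_{10})+\beta(Y_{00},Y_{00})\big).
\]
This gives \eqref{eq:Gamma}. By the symmetry of $\beta$ and the cyclicity of the trace,
$\beta[Y,[h_A,Y]]=0$. Also $\beta[Y,I_2\otimes g]=0$. Therefore
\[
\dot\Gamma=2\re\big(i\langle b_-,Y_{01}\rangle\big)+2\re\beta[Y,Z]
+O\big(|Y_{10}|+|b_3||Y_{00}|+\|Y\|^3\big).
\]
The entry $Z_{10}$ does not involve $Y_{01}$. This is clear for $YA_1$ and $A_2Y$, and
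$(\D^\dagger Y)_{10}=-\frac12\sum_k|w_k|^2Y_{10}$. So $\beta[Y,Z]$ obeys the bound in
\eqref{eq:Gamma}. Adding \eqref{eq:normY} cancels the terms linear in $Y_{01}$, and the
cubic terms are absorbed for small $\eta$.
\end{proof}

\section{Stabilizing every pure state: lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Assume {\rm(H)}, {\rm(D)} and {\rm(D$_m$)}, with $m\in\{1,2\}$. Set
\begin{equation}\label{eq:d}
d=2m-1\quad\text{if }h_S\neq0,\qquad d=2m+1\quad\text{if }h_S=0 .
\end{equation}
For every coupling there is a nonempty open set of targets $\psi$, dense if $h_S\neq0$, for
which
\[
\inf_{T\geq1}T^dE_\psi(T)>0 .
\]
\end{theorem}

The proof occupies the rest of the section. Suppose first that $h_S,K,B,B^\dagger$ have a
common unit eigenvector $v$. A state of the form $\rho_A\otimes\kb vv$ keeps this form
under every control. Then $E_\psi(T)\geq1-|\langle v,\psi\rangle|^2$, and the theorem holds.
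From now on we assume that \emph{there is no common eigenvector}. We fix a control and
$T\geq1$, and take $\rho(0)=I/2N$.

\subsection{Systems with an internal Hamiltonian}

Let $h_S\neq0$ and $\eps=\sup_{t\geq T}e_\psi(t)$. The next lemma is a quantitative analogue
of \cite[Theorem~1]{Ch}: holding $\bf S$ near the target forces the joint state to be almost
pure.

\begin{lem}\label{lem:hold}
If $\Delta_\psi(h_S)>0$, then $q(t)\leq C\eps$ for all $t\geq T$.
\end{lem}

\begin{proof}
Let $P=I\otimes\kb\psi\psi$ and $P^\perp=I-P$. Let $p$ be the smaller eigenvalue of the
block of $\rho=\rho(t)$ on the range of $P$. Then $q\leq p+\eps$, and
\[
pP\leq P\rho P\leq2\rho+2P^\perp\rho P^\perp .
\]
Let $\omega(s)$ be the image of $P$ under the propagator from $t$ to $t+s$. The propagator
is positive and preserves the trace, so $p\tr(P^\perp\omega(s))\leq4\eps$.

Since $P$ commutes with the control, Duhamel's formula gives $\omega(s)=P+O(s)$. Hence
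\[
\frac d{ds}\tr_A\omega=-i\tr_A[H_0,\omega]=-2i[h_S,\kb\psi\psi]+O(s).
\]
The component of $(\tr_A\omega)\psi$ orthogonal to $\psi$ thus has norm
$2s\Delta_\psi(h_S)+O(s^2)$. By positivity, its square is at most $2\tr(P^\perp\omega)$.
Fixing a small $s$, we obtain $p\leq C\eps$.
\end{proof}

Suppose that $H_+\neq0$, and let $\psi$ be an eigenvector of neither $h_S$ nor $H_+$. If
$\eps$ is small, Lemmas~\ref{lem:line} and~\ref{lem:hold} give
$\int_T^{T+1}a^{2m}\leq C\eps$. On that interval,
$\rho=\kb00\otimes\kb\psi\psi+O(a+\sqrt\eps)$. Consequently
\[
\tr_A\rho(T+1)-\tr_A\rho(T)=-i[H_+,\kb\psi\psi]+O(\eps^{1/2m}).
\]
The left-hand side is $O(\sqrt\eps)$, so $\eps\geq c$.

Suppose instead that $H_+=0$. Then $K=-h_S$, and $B\neq0$ because there is no common
eigenvector. Let $\psi$ be an eigenvector of neither $h_S$ nor $B$. Lemma~\ref{lem:hold} and
Proposition~\ref{prop:line}, with $t_*=T$, give $\eps\geq cT^{1-2m}$.

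In both cases we excluded only eigenvectors of nonzero traceless matrices. The remaining
targets form an open dense set.

\subsection{Systems without an internal Hamiltonian: the case $K=0$}\label{sec:K0}

Let $h_S=K=0$ and $\eps=e_\psi(T)$. Take a unit eigenvector $v$ of $B^\dagger$. It is not an
eigenvector of $B$, so Section~\ref{sec:planes} applies, with uniform constants, to all
$\psi$ near $v$. We have $b_3=0$ and $|b_-|\leq\Delta_\psi(B^\dagger)+C\eta$.

Take $\psi$ so close to $v$, and $\eta$ so small, that $|\Gamma|\leq\frac12\|Y\|^2$ and the
last term of \eqref{eq:energy} is at most $\frac\lambda4\|Y\|^2$ in size. By
\eqref{eq:coerc} and Young's inequality,
\[
C|Y_{10}|\leq\tfrac\lambda4\|Y\|^2+C'\E^{1/(m+1)} .
\]
Integrate \eqref{eq:energy} over an admissible interval. Using $Y(T)=0$, \eqref{eq:budget}
and H\"older's inequality, we get
\[
\|Y(t)\|^2+\int_t^T\|Y\|^2\leq C\int_t^T\E^{1/(m+1)}
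\leq\frac CT\,\big(T^{2m+1}\eps\big)^{1/(m+1)} .
\]
Moreover $(\int_t^T\|Y\|)^2\leq T\int_t^T\|Y\|^2$. If $T^{2m+1}\eps$ were small enough, both
admissibility conditions would always be strict, and $[0,T]$ would be admissible.
Lemma~\ref{lem:plane} would give $e_\psi(0)<1/2$, whereas $e_\psi(0)=1-1/N$. Hence
$\eps\geq cT^{-2m-1}$.

\subsection{Systems without an internal Hamiltonian: the case $K\neq0$}

Let $h_S=0$, $K\neq0$ and $\eps=e_\psi(T)$. We prove that $\eps\geq cT^{-3}$, which suffices
since $d\geq3$.

Some unit eigenvector $v$ of $K$ is not an eigenvector of $B$. Otherwise $K$ and $B$ would
be diagonal in the same orthonormal basis. Take $\psi$ near $v$ with $\Delta_\psi(K)>0$.
The flow of $H_+=K$ preserves $\Delta_\psi(K)$ and $|\langle v,\psi\rangle|$. So
Proposition~\ref{prop:line} applies to $\psi$, with some $\delta>0$.

Choose $\eta$ so small that, on admissible intervals, $e_\psi\leq\delta$ and
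$|b_3(t)-b_3(T)|\leq\frac12|b_3(T)|$. Note that $|b_3(T)|=\Delta_\psi(K)$. Next choose a
small $s>0$, and then a small $\theta>0$. Finally suppose, for a contradiction, that
$T^3\eps$ is small compared with all of them. Let $t_1$ be the last time in $[0,T]$ at which
$q\leq\theta$, or $t_1=0$ if there is none.

\emph{After $t_1$.} Let $[t,T]\subset[t_1,T]$ be admissible, with $t<T$. By
\eqref{eq:budget}, $p\geq\theta/8$ on it. By \eqref{eq:coerc},
$|Y_{10}|+|Y_{00}|\leq C_\theta\sqrt\E$. By \eqref{eq:Gamma} and $\dot\Gamma=O(1)$,
\[
|\Gamma(t)|^3\leq C\int_t^T\Gamma^2\leq C_\theta\eps .
\]
Integrating \eqref{eq:energy}, we obtain
\[
\|Y(t)\|^2+\lambda\int_t^T\|Y\|^2\leq C_\theta\big(\eps^{1/3}+\sqrt{T\eps}\big)
\leq\frac{C'_\theta}T\,(T^3\eps)^{1/3}.
\]
So $[t_1,T]$ is admissible, with $\|Y(t_1)\|\leq s^2$ and $\int_{t_1}^T\|Y\|\leq\eta/2$. As
before, $[0,T]$ cannot be admissible. Hence $t_1>0$ and $q(t_1)\leq\theta$.

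\emph{Just before $t_1$.} Since $\dot q=O(1)$ and $q(0)\geq3/4$, we have $t_1>s$, and
$q\leq1/4$ on $J=[t_1-s,t_1]$. Since $\frac d{dt}\|Y\|=O(1)$, the interval $[t_1-s,T]$ is
admissible and $\|Y\|\leq Cs$ on $J$. Lemma~\ref{lem:line} gives $q\leq C\theta$ on $J$ and
$\int_Ja^{2m}\leq C\theta$. So $\zeta=a+\sqrt q+s$ satisfies $\int_J\zeta\leq2s^2$ when
$\theta$ is small.

We have $\tau_{11}\leq a^2+q$. With \eqref{eq:budget}, this gives $\tau=\kb00+O(\zeta)$.
Consider the vector $y=\tr_A(Y\tau)\in\psi^\perp$. As $\dot\tau=-i[h_A,\tau]+O(1)$, the
control cancels in its derivative. On $J$,
\[
\dot y=i\tr_A(F\tau)+O(\|Y\|)=ib_3+O(\zeta),\qquad y=Y_{00}+O(s\zeta).
\]
On the first half of $J$, it follows that $|y|\geq\frac s4\Delta_\psi(K)-Cs^2\geq cs$. Thus
$\int_J|Y_{00}|\geq cs^2$, and $\int_J|Y_{00}|^2\geq cs^3$.

By \eqref{eq:budget} and \eqref{eq:coerc}, there is $t_*\in J$ with
$p(t_*)\leq C\eps/s^3$. Then
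\[
q(t_*)\leq C\eps/s^3\leq\delta T^{-3}\leq\delta T^{1-2m},\qquad e_\psi(t_*)\leq\delta .
\]
This contradicts Proposition~\ref{prop:line}, and completes the proof of
Theorem~\ref{thm:lower}.\qed

\section{Stabilization with a single coupling}\label{sec:upper}

In this section the constants do not depend on $\psi$. Let $v_0,\dots,v_{N-1}$ be an
orthonormal eigenbasis of $h_S$. We use the truncated annihilation operator
\begin{equation}\label{eq:B}
B=\sum_{j=1}^{N-1}\sqrt j\,\kb{v_{j-1}}{v_j}.
\end{equation}
The control first cools the system to $v_0$, then steers it to $\psi$, and finally holds it
there. The cooling step is a standard count of excitations, as in
\cite[Proposition~II.1]{BB}.

\begin{lem}\label{lem:cool}
Let $B$ be as in \eqref{eq:B}, let $K$ be diagonal in the basis $(v_j)$, and let $h_A=0$.
Every solution satisfies $\|\rho(t)-\kb00\otimes\kb{v_0}{v_0}\|\leq Ce^{-ct}$.
\end{lem}

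\begin{proof}
The observable $\mathcal N=\kb11\otimes I+I\otimes B^\dagger B$ commutes with $H_0$. By
\eqref{eq:Ddiag}, $\D^\dagger\mathcal N=-\gamma\kb11\otimes I$. Every equilibrium therefore
has the form $\kb00\otimes\rho_S$. The lower left block of \eqref{eq:gksl} gives
$B\rho_S=0$, so $\rho_S=\kb{v_0}{v_0}$. A unique equilibrium of an autonomous GKSL equation
attracts all states \cite[Theorem~1]{SW}. By linearity, the convergence is uniformly
exponential.
\end{proof}

For an orthonormal basis $x,x_\perp$ of $\C^2$, set
\[
H_x=(\langle x|\otimes I)H_0(\ket x\otimes I),\qquad
\nu=\sum_k|\langle x_\perp,\ell_kx\rangle|^2,\qquad
\nu'=\sum_k|\langle x,\ell_kx_\perp\rangle|^2 .
\]
Let $x(t)$, $t\geq t_0$, be piecewise constant with finitely many jumps. Let
$\xi(t)\in\{0,1\}$ be the Markov chain that starts at $0$, jumps to $1$ at rate $\nu$, and
returns at rate $\nu'$. Let $\phi(t)$ start at $v_0$ and evolve with the Hamiltonian $H_x$
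when $\xi=0$, and $H_{x_\perp}$ when $\xi=1$. The following averaging lemma is proved in
Appendix~\ref{app:avg}.

\begin{lem}\label{lem:avg}
For every $\varsigma>0$ there is a piecewise constant control such that the solution with
$\rho(t_0)=\kb00\otimes\kb{v_0}{v_0}$ satisfies
$\|\tr_A\rho(t)-\mathbb E\kb{\phi(t)}{\phi(t)}\|\leq\varsigma$ for all $t\geq t_0$.
\end{lem}

\subsection{The ladder operator and several noise operators}

\begin{theorem}\label{thm:upper}
Assume {\rm(H)}, {\rm(D)} and {\rm(D$_m$)}, with $m\in\{1,2\}$, and let $d$ be as in
\eqref{eq:d}. For the coupling given by \eqref{eq:B} and $K=-h_S$,
\[
\sup_\psi E_\psi(T)\leq CT^{-d}\qquad\text{for all }T\geq1 .
\]
Under {\rm(D$_*$)}, the same bound holds with $m=1$.
\end{theorem}

\begin{proof}
We may assume that $T$ is large. Take $h_A=0$ up to $t_0=T/2$. By Lemmas~\ref{lem:cool}
and~\ref{lem:avg}, and since the propagators contract the trace norm, it suffices to bound
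the mean infidelity of $\phi$.

We use the vectors $x=(\ket0+r\omega\ket1)/\sqrt{1+r^2}$, with $\omega\in\{\pm1,\pm i\}$ and
$r>0$ small. For them,
\[
H_x=\frac r{1+r^2}\big(\bar\omega B+\omega B^\dagger+2rh_S\big),\qquad
H_{x_\perp}=2h_S-H_x,
\]
and
\[
\nu\leq\nu_1:=Cr^{2m},\qquad\nu'\geq\nu_2:=\gamma/2 .
\]
Indeed, $\nu=|\langle1|x\rangle|^2\sum_k|\langle x_\perp,w_k\rangle|^2$, and under (D$_2$)
the sum is also $O(r^2)$.

By Appendix~\ref{app:steer}, there is $T_0$ such that, for all small $r$, switching among
the four Hamiltonians $H_x$ takes $v_0$ to any $\psi$, up to a phase, in time at most
$T_0/r$. We choose $r=2T_0/T$, so that the steering ends by time $T$. Afterwards we take
$x=\ket0$, for which $H_x=0$ and $\nu=0$.

If $\xi$ never jumps, $\phi$ reaches the target and stays there. A jump has probability at
most $\nu_1T\leq CT^{1-2m}$. This proves the claim for $h_S\neq0$.

Let now $h_S=0$. During the steering both Hamiltonians are $O(r)$, and afterwards both
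vanish. The infidelity of $\phi(t)$, for $t\geq T$, is thus at most $Cr^2\vartheta^2$, where
$\vartheta$ is the time that $\xi$ spends in state $1$ during the steering. For $s\leq t$ we
have
\[
\mathbb P(\xi(s)=1)\leq\frac{\nu_1}{\nu_2},\qquad
\mathbb P(\xi(t)=1\mid\xi(s)=1)\leq e^{-\nu_2(t-s)}+\frac{\nu_1}{\nu_2}.
\]
Integrating over $s$ and $t$ gives
\begin{equation}\label{eq:theta}
\mathbb E\,\vartheta^2\leq\frac{2T\nu_1}{\nu_2^2}+\Big(\frac{T\nu_1}{\nu_2}\Big)^2 .
\end{equation}
The right-hand side is $O(T^{1-2m})$, so the mean infidelity is $O(T^{-2m-1})$.
\end{proof}

\subsection{One diagonalizable noise operator}

Under (D$_*$) the noise operators have a second common eigenvector, and the ancilla can be
pinned there without flips. As a result, Theorem~\ref{thm:lower} does not extend to this
case.

\begin{theorem}\label{thm:diag}
Assume {\rm(H)}, {\rm(D)}, {\rm(D$_*$)} and $h_S=0$. For the coupling given by \eqref{eq:B}
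and $K=B^\dagger B-\frac{N-1}2I$, we have $\sup_\psi E_\psi(T)\leq Ce^{-cT}$. For every
coupling and every target, $E_\psi(T)\geq\frac12e^{-CT}$.
\end{theorem}

\begin{proof}
Let $w$ be a unit vector spanning the line of the $w_k$. Both of its components are nonzero.
For $x=\ket0$ and for $x=w$ we have $\nu=0$. The corresponding Hamiltonians are $K$ and
$\alpha K+zB+\bar zB^\dagger$, with $\alpha$ real and $z\neq0$. Since $[K,B]=-B$, the complex
Lie algebra they generate contains $B$ and $B^\dagger$. By Appendix~\ref{app:steer}, their
multiples by $-i$ generate $\mathfrak{su}(N)$.

For two generators $X_1,X_2$ of $\mathfrak{su}(N)$, there is $T_0$ such that every element
of $SU(N)$ is a finite product of factors $e^{sX_j}$, $s\geq0$, of total duration at most
$T_0$ \cite{JS}. We cool until $T-T_0$, and then steer to $\psi$ by Lemma~\ref{lem:avg}.
Finally we freeze $\tr_A\rho$ by dynamical decoupling (Appendix~\ref{app:avg}). The last two
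stages have arbitrarily small error, so Lemma~\ref{lem:cool} gives the upper bound.

The generator maps $I$ to $\D(I)\geq-CI$. By positivity of the propagators, the solution
from $I/2N$ satisfies $\rho(T)\geq e^{-CT}I/2N$. This gives the lower bound.
\end{proof}

\section{Example}\label{sec:example}

Take $N=2$, $h_S=K=0$, $B=\kappa\kb{v_0}{v_1}$ with $\kappa>0$, and
$\ell=\sqrt\gamma\,\sigma_+$. In the rotating frame, this is the resonant charger--battery
model of \cite{Far,Rod} at zero temperature. The battery starts empty,
$\rho(0)=\kb00\otimes\kb{v_0}{v_0}$, and the target is the charged state $\psi=v_1$. Let
$\eps_*(T)$ be the infimum of $e_\psi(T)$ over all controls on the charger.

The target is an eigenvector of $B^\dagger$ and not of $B$. The argument of
Section~\ref{sec:K0} uses only the error at time $T$ and the inequality $e_\psi(0)\geq1/2$,
so it applies here.

For the opposite bound, keep $x=(\ket0+r\ket1)/\sqrt{1+r^2}$ constant. Then
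$H_x=-H_{x_\perp}=\Omega(\kb{v_0}{v_1}+\kb{v_1}{v_0})$, with $\Omega=\kappa r/(1+r^2)$.
Choose the small $r$ for which $\Omega T=\pi/2$. The mean infidelity is
$\mathbb E\sin^2(2\Omega\vartheta)\leq4\Omega^2\,\mathbb E\vartheta^2$. Inequality
\eqref{eq:theta} holds with $\nu_2=\gamma/(1+r^2)^2$ and $\nu_1=r^4\nu_2$. Therefore, as
$T\to\infty$,
\[
\frac c{T^5}\leq\eps_*(T)\leq(1+o(1))\,\frac{\pi^6}{8\gamma\kappa^4T^5}.
\]
If the charger also dephases, at any fixed positive rate, we are in case (D$_1$). The same
arguments then show that $\eps_*(T)$ has order $T^{-3}$.

\section{Conclusions}

Under (D), one coupling allows every pure state to be reached and held with arbitrary
accuracy, by controlling the ancilla only. When the noise operators have a single common
eigenline, the best worst-case error is exactly of order $T^{-1}$, $T^{-3}$ or $T^{-5}$. The
exponent depends only on the type of noise and on whether $h_S$ vanishes. For such noise,
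exponential stabilization of all targets requires couplings that depend on the target, as in
\cite{Ch}.

We have not determined the optimal order under (D$_*$) with $h_S\neq0$, nor under a bound on
the amplitude of the control. For $h_S=0$, we do not know whether the lower bound holds for
a dense set of targets.

\appendix

\section{Averaging}\label{app:avg}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
On a bounded interval where $x$ is constant, take $h_A=u\kb xx$. In the frame of
$e^{-ith_A}$, the generator is bounded uniformly in $u$ and has period $2\pi/u$. An
integration by parts shows that its propagator is within $O(1/u)$ of the propagator of the
averaged generator.

The rotation fixes the states $\kb xx\otimes\rho_0+\kb{x_\perp}{x_\perp}\otimes\rho_1$. On
them, the averaged equation is
\[
\dot\rho_0=-i[H_x,\rho_0]-\nu\rho_0+\nu'\rho_1,\qquad
\dot\rho_1=-i[H_{x_\perp},\rho_1]+\nu\rho_0-\nu'\rho_1 .
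\]
This is the equation satisfied by $\rho_j=\mathbb E[\mathbf 1_{\xi=j}\kb\phi\phi]$.

At $t_0$ and at each jump of $x$, a short strong pulse maps the old basis of $\C^2$ to the
new one. The error of the pulse, and the variation of $\tr_A\rho$ during it, are bounded by
a constant times its duration. Cut $[t_0,\infty)$ into bounded intervals, and allow a
trace-norm error $2^{-j}\varsigma$ on the $j$-th. The propagators contract the trace norm,
so these errors at most add up.
\end{proof}

The same argument applies to dynamical decoupling \cite{VKL}. Fast pulses make the frame of
the ancilla cycle through $I$ and the three Pauli matrices, which averages $H_I$ to zero. If
$h_S=0$, the averaged generator acts on the ancilla only. With summable errors on successive
intervals, $\tr_A\rho$ stays arbitrarily close to its initial value for all later times,
uniformly in the initial state.

\section{Steering}\label{app:steer}

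For $B$ as in \eqref{eq:B}, we have $[B,B^\dagger]=I-N\kb{v_{N-1}}{v_{N-1}}$. Its commutators
with $B$ and $B^\dagger$ are nonzero multiples of $\kb{v_{N-2}}{v_{N-1}}$ and of its adjoint.
Subtracting these terms from $B$ and $B^\dagger$ leaves the same operators in dimension
$N-1$. By induction, $B$ and $B^\dagger$ generate $\mathfrak{sl}(N,\C)$.

The four matrices $-i(\bar\omega B+\omega B^\dagger)$, $\omega\in\{\pm1,\pm i\}$, therefore
induce a bracket-generating family of vector fields on the projective space, closed under
change of sign. For such a family on a connected manifold, every point is \emph{normally
reachable} from every other \cite{Sus}. This means that it is the endpoint of a finite
concatenation of integral curves with positive durations, at which the endpoint map has
surjective differential with respect to the durations.

The matrices $H_x/r$ depend smoothly on $r$, and equal $\bar\omega B+\omega B^\dagger$ at
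$r=0$. By the implicit function theorem, each target has a neighborhood that is reached from
$v_0$ using the Hamiltonians $H_x/r$, for all small $r$, in bounded total time. Finitely many
such neighborhoods cover the projective space. This gives the time $T_0$ used in the proof of
Theorem~\ref{thm:upper}.

\end{document}
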